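# Localization Without the Period: Short Proofs for System Identification with Noisy Perception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basye, Dean, and Kaelbling state that an agent with noisy sensors can determine its place in an unknown finite automaton by repeating a distinguishing sequence. The known argument estimates label frequencies and uses them to recover the period of the agent's walk. We give a proof that does neither. The agent arranges majority votes in a multiplication table and reports the value of any constant row, which is correct because every row meets every column. The hypotheses and the walk are unchanged, and the bound is smaller. A separate short argument shows that the original decision rule is also correct, with a number of repetitions nearly linear, rather than quadratic, in the bound on the number of states. We also give elementary proofs for the two companion results on noisy actions.

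## 1 Introduction

An agent that cannot reset its environment needs some other way of knowing where its experiments begin. With reliable sensors, it can execute a suitable sequence of actions and read the answer from the outputs. With unreliable sensors, it would like to repeat the experiment and take a vote. The difficulty is that each repetition may begin in a different state.

Basye, Dean, and Kaelbling [Basye *et al.*, 1995] study this and two related problems. We take their Theorem 1, obtained in joint work [Dean *et al.*, 1995], as the main result. Suppose that there are at most $m$ states and $k$ labels, that each observation is correct with probability at least $P>\frac12$, and that a distinguishing sequence $s$ is given. The theorem says that

$$m+\frac{8m^2}{(2P-1)^2}\ln\frac{2|s|km^3}{\epsilon}\tag{1}$$

executions of $s$ suffice to identify the signature of the final state with probability at least $1-\epsilon$.

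We prove this in two paragraphs, using only the pigeonhole principle and the reliability of a majority vote. The proof is short because the agent reads its observations by a simpler rule than the original one. For readers who regard the original rule as part of the theorem, we also prove the bound, and a stronger one, for that rule. Neither proof depends on the other, or on our treatment of the two companion results.

## 2 Formal Model

An environment has a set $Q$ of $n$ states, a set $B$ of $d$ actions, and a set of $k$ labels. Transitions are deterministic, and $qa$ denotes the state reached from $q$ by the action sequence $a$. Each state has a *correct* label. On each visit to $q$, the agent sees a label drawn from a fixed distribution $\phi(q)$. When actions are noisy, the agent issues commands, and each command produces an action drawn from a fixed distribution. Every draw uses fresh, independent randomness. Throughout, $0<\epsilon<1$.

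Given a nonempty action sequence $s$, the *signature* of $q$ is the list of correct labels met when $s$ is executed from $q$. Its positions are numbered $0,\dots,|s|$. The sequence is *distinguishing* if different states have different signatures.

We use the following inequality [Hoeffding, 1963]. If $X$ is a sum of independent variables confined to intervals of lengths $w_1,w_2,\dots$, and $x>0$, then each of the events $X-\mathrm EX\ge x$ and $X-\mathrm EX\le -x$ has probability at most $\exp(-2x^2/\sum_i w_i^2)$. In particular:

> **Majority bound.** If each of $K$ independent observations equals a given label with probability at least $\frac12+\rho$, where $\rho>0$, then that label has a strict majority except with probability at most $e^{-2\rho^2K}$.

## 3 Earlier Theoretical Results

Rivest and Schapire [1989] showed that a learner can do without a reset if it can recognize the state in which a homing sequence leaves it. It runs one copy of a learning algorithm for each such state. Dean *et al.* [1995] carried this approach over to noisy observations, and the idea of repeating $s$ until the agent is on a cycle is theirs.

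Their analysis, as presented in [Basye *et al.*, 1995], has several stages. Label frequencies are estimated for every candidate period and every residue class. The states sampled by a wrong candidate are described in terms of a greatest common divisor. A threshold selects the plausible candidates. Finally, a least common multiple of the resulting periods is shown to be the true period. The proof of our Theorem 1 needs none of these stages.

The closest later work we know is that of Ron and Rubinfeld [1997], which we summarize from memory. They treat binary outputs flipped at one rate common to all states. They sample backward from the last execution at each candidate stride, and accept a stride if its averages are all close to the noise rate or its complement. We owe to them the idea of sampling backward without determining the exact period.

That test is unavailable when accuracy varies between states and only a lower bound is known. For example, let $P=0.8$. A noiseless cycle labelled $1,0,0,0,0$, sampled at stride one, has the same averages as a single noisy state labelled $0$. Our contribution is to replace the numerical test by agreement among strides that are *products* of candidates. We have not seen this device in earlier work.

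The companion results come from [Basye *et al.*, 1989] and [Kaelbling *et al.*, 1992]. The first collects candidate paths between landmarks and filters them statistically. The second combines a conductance bound on mixing [Mihail, 1989], a separation estimate for nearly stationary walks, and a sampling bound.

## 4 Theoretical Results for the Stochastic Case

### 4.1 Deterministic Actions and Stochastic Observations

#### 4.1.1 Structural and Interaction Properties

Actions are executed without error. Each state shows its correct label with probability at least $P=\frac12+\rho$, where $\rho>0$. The distributions $\phi(q)$ are otherwise arbitrary. The agent knows $P$, a bound $m\ge n$, and a distinguishing sequence $s$.

Starting from any state $x_0$, the agent executes $s$ repeatedly. Let $x_t=x_0s^t$. Two of $x_0,\dots,x_m$ coincide, so there is a least positive integer $p\le m$ with

$$x_{t+p}=x_t\qquad\text{for all }t\ge m.\tag{2}$$

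Let $y_t(\ell)$ be the label seen at position $\ell$ of the execution that starts from $x_t$. For fixed $\ell$, these observations are made on different visits and are therefore independent.

#### 4.1.2 Algorithms

Put

$$K=\left\lceil\frac{1}{2\rho^2}\ln\frac{m(|s|+1)}{\epsilon}\right\rceil .$$

**Procedure CROSS**

1. Execute $s$ a total of $T$ times, where $T\ge m+m^2K$.
2. For each position $\ell=0,\dots,|s|$, form an $m\times m$ table. Its $(i,j)$ entry is the most frequent label among
$$y_{T-ij}(\ell),\ y_{T-2ij}(\ell),\ \dots,\ y_{T-Kij}(\ell),$$
with ties broken in a fixed order.
3. For each $\ell$, choose any row of that table whose entries are all equal, and report their value as position $\ell$ of the signature. If there is no such row, fail.

As an example, let $m=4$, $p=3$, and $K\ge3$, and suppose that no observation is wrong. If the final state has label 1 and the other two states of the cycle have label 0, the table for $\ell=0$ is Table 1.

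| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=1$ | 0 | 0 | **1** | 0 |
| $i=2$ | 0 | 0 | **1** | 0 |
| $i=3$ | **1** | **1** | **1** | **1** |
| $i=4$ | 0 | 0 | **1** | 0 |

*Table 1: Most votes are wrong, but every row contains a correct one.*

#### 4.1.3 Analysis

**Theorem 1** *With probability at least $1-\epsilon$, CROSS returns the signature of the state $x_T$ in which it stops.*

*Proof.* Consider entry $(p,j)$ of the table for position $\ell$. Its stride $pj$ is a multiple of $p$, and its time indices are at least $T-m^2K\ge m$. By (2), all $K$ of its observations come from executions that start in the state $x_T$. By the majority bound, the entry equals position $\ell$ of the signature of $x_T$ except with probability $e^{-2\rho^2K}\le\epsilon/(m(|s|+1))$. Thus, with probability at least $1-\epsilon$, row $p$ of every table is entirely correct.

Suppose this happens. The tables are symmetric, so column $p$ is entirely correct too. Row $p$ is constant, so the procedure finds a constant row. Whichever one it chooses meets column $p$, and therefore has the correct value. ∎

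To compare with (1), note that the quantity rounded up in the definition of $K$ is at least $2\ln 2>1$, so rounding at most doubles it. Hence

$$m+m^2K\ \le\ m+\frac{4m^2}{(2P-1)^2}\ln\frac{m(|s|+1)}{\epsilon},$$

which is smaller than (1) and independent of $k$. The number of actions is $|s|T$, and the tables are filled by counting $m^2K(|s|+1)$ votes. This completes the proof of the main result.

For completeness, we derive the learning result that localization supports. The reduction is that of [Rivest and Schapire, 1989] and [Dean *et al.*, 1995].

**Corollary 1** *If the environment is also strongly connected, it can be identified up to isomorphism, with probability at least $1-\epsilon$, in time polynomial in $m$, $d$, $|s|$, $1/\rho$, and $\ln(1/\epsilon)$.*

*Proof.* Signatures name states uniquely. A breadth-first search from any root $q$ therefore reconstructs the automaton from at most $md$ questions of the form "what is the signature of $qa$?", with $1\le|a|\le m$. Answer such a question by executing $as$ from $q$ on $J$ occasions and voting at each position, where

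$$J=\left\lceil\frac1{2\rho^2}\ln\frac{2m^2d(|s|+1)}{\epsilon}\right\rceil .$$

Keep one search for each root signature, and run at most $M=m^2dJ$ rounds. In each round, call CROSS with failure probability $\epsilon/(2M)$, then perform the next experiment of the search belonging to the reported signature. Stop when a search finishes.

Except with probability $\epsilon/2$, this process coincides with one in which every call reports the true signature. In that process there are at most $m^2d(|s|+1)$ votes, each on fresh observations, and all are correct except with probability $\epsilon/2$. There are then at most $m$ searches, so one finishes within $M$ rounds. ∎

We now turn to the original rule, **LOCALIZE**. It executes $s$ a total of $T=m+N$ times and keeps a table for each $1\le\pi\le m$ and $1\le\ell\le|s|$. (The pseudocode in [Basye *et al.*, 1995] stops at $\pi=m-1$; we follow the accompanying text.) Rows are indexed modulo $\pi$. Row $i$ holds the label frequencies among the $y_t(\ell)$ with $m\le t<T$ and $t\equiv i\pmod\pi$, and its *winner* is its most frequent label.

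A table is *plausible* if every winner has frequency above $\frac12+\frac\rho2$. The rule finds the least cyclic period of the winners in each plausible table, and takes the least common multiple $\Pi$ of these periods. At position $\ell\ge1$ it reports the winner of row $T$ of table $(\Pi,\ell)$. At position $0$ it reports the winner of row $T-1$ of table $(\Pi,|s|)$.

We do not need to know which states a row samples. It is enough to observe that shifting time by $p$ carries row $i$ almost exactly onto row $i+p$.

**Theorem 1′** *Let $\Lambda=\ln(2|s|km^2/\epsilon)$ and $K'=\lceil2\Lambda/\rho^2\rceil$. If $N\ge mK'$, then LOCALIZE returns the signature of $x_T$ with probability at least $1-\epsilon$.*

*Proof.* Consider two families of conditions.

(a) In each row of each table $(p,\ell)$, the correct label has frequency above $\frac12+\frac\rho2$.

(b) In each table, the frequency of each label in row $i$ exceeds its frequency in row $i+p$ by at most $\rho$.

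Suppose they all hold. By (b), rows $i$ and $i+p$ of a plausible table have the same winner, so $\Pi$ divides $p$. By (a), the tables $(p,\ell)$ are plausible and have correct winners. Thus $x_t$ and $x_{t+\Pi}$ have the same signature for $t>m$, so they are equal. Hence $\Pi=p$, and the report is correct by (a).

There are at most $2|s|km^2$ individual conditions, so it suffices to show that each fails with probability at most $e^{-\rho^2K'/2}$. Every row has at least $K'$ observations, so for (a) this is Hoeffding's inequality.

For (b), we may assume that the two rows are distinct. Then $m\ge2$ and $\Lambda>2$. Let $I$ and $I'$ be their sets of times, and let $D$ be the difference of the two frequencies. By (2), replacing $I$ by $I+p$ leaves the first expected frequency unchanged. Each of $I+p$ and $I'$ has at most $\lceil p/\pi\rceil$ elements outside the other, and each has at least $\lfloor N/\pi\rfloor$ elements. The ratio of these numbers bounds the total variation distance between the uniform distributions on the two sets. Therefore

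$$\mathrm ED\le\frac{\lceil p/\pi\rceil}{\lfloor N/\pi\rfloor}\le\frac{2\lfloor m/\pi\rfloor}{K'\lfloor m/\pi\rfloor}\le\frac{\rho^2}{\Lambda}\le\frac\rho4 .$$

The terms of $D$ are independent, and their squared ranges sum to $1/|I|+1/|I'|\le2/K'$. Hoeffding's inequality gives $\Pr(D>\rho)\le e^{-K'(3\rho/4)^2}\le e^{-\rho^2K'/2}$. ∎

Any integer $N\ge 2m^2\Lambda/\rho^2$ is at least $mK'$. This is immediate for $m=1$, and follows from $K'\le4\Lambda/\rho^2$ for $m\ge2$. Since $2/\rho^2=8/(2P-1)^2$, Theorem 1′ gives (1) with its original constant, and improves its main term by about a factor of $m$.

### 4.2 Stochastic Actions and Deterministic Observations

#### 4.2.1 Structural and Interaction Properties

From now on the environment is connected and *reversible*. As in the random-walk analysis of [Basye *et al.*, 1995], this means that equally many actions lead from $q$ to $q'$ as from $q'$ to $q$.

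Some states are *landmarks*, which the agent recognizes and names without error. Every state is within distance $r$ of a landmark, and we may take $r\ge1$. After each move, the agent learns an action that would undo the move actually made.

We also assume that the agent can make a *uniform random walk*, in which the realized actions are independent and uniform. The original procedure requires this in its first step. We list it as a hypothesis because it does not follow from commands being correct more than half the time.

#### 4.2.2 Algorithms

The agent's commands are an unreliable record of its walk, but the undoing actions are an exact record of the walk in reverse. Paths taken from that record need no filtering.

**Procedure RETRACE**

1. Make a uniform random walk of $T$ steps, recording landmarks and undoing actions.
2. For each ordered pair $(u,w)$ of landmarks, find the shortest segment of the walk from $w$ to $u$, if there is one. Store its undoing actions, in reverse order, as a path from $u$ to $w$.
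3. Answer a path query with a shortest concatenation of stored paths.

#### 4.2.3 Analysis

We need one fact about random walks. Its proof is the usual cut argument that bounds the current in an edge of an electrical network; see [Doyle and Snell, 1984] for that viewpoint.

**Lemma 1** *Let $v(q)$ be the expected number of visits to $q$ at times $0,\dots,H-1$ of a uniform random walk from any starting state. Then $|v(q)-H/n|\le nd$.*

*Proof.* The transition matrix $R$ is symmetric, and its nonzero entries are at least $1/d$. The vector $v-vR$ is the difference of the state distributions at times $0$ and $H$. Summing it over any set $S$ of states gives

$$\sum_{u\in S,\ w\notin S}R(u,w)\,\bigl(v(u)-v(w)\bigr)\le1 .$$

If $q$ and $q'$ are adjacent and $v(q)>v(q')$, take $S=\{u:v(u)\ge v(q)\}$. All terms are nonnegative, so $v(q)-v(q')\le d$. By connectivity, any two values of $v$ differ by at most $nd$. Their average is $H/n$. ∎

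**Theorem 2** *Let $c>2$ be an integer, and let $T\ge(2n^2d+cr)\lceil2nd^{cr}\ln(n^2/\epsilon)\rceil$. With probability at least $1-\epsilon$, RETRACE supplies between every two landmarks a path at most $c/(c-2)$ times as long as a shortest one.*

*Proof.* Every stored path is valid. Fix a shortest path for each ordered pair of landmarks at distance at most $cr$, and divide the walk into blocks of $2n^2d+cr$ steps.

Consider one fixed path and one block, conditioned on the past. By Lemma 1 with $H=2n^2d$, at one of the first $H$ times of the block the walk is at the start of the path with probability at least $1/(2n)$. From there it follows the path with probability at least $d^{-cr}$. Hence all blocks miss this path with probability at most $\epsilon/n^2$. Distances are symmetric, so with probability at least $1-\epsilon$ a shortest path is stored for every pair at distance at most $cr$.

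Now take a shortest path, of length $\lambda$, between any two landmarks. After every $(c-2)r$ steps, insert a round trip to a nearest landmark. This adds at most $2\lambda/(c-2)$ steps, and divides the route into legs of length at most $cr$ between landmarks. Each leg can be replaced by a stored path that is no longer. ∎

### 4.3 Stochastic Actions and Observations

#### 4.3.1 Structural and Interaction Properties

Here labels are identified with states, and commands with actions. Observations are correct with probability at least $P$, and $\phi(q)(q')=\phi(q')(q)$ for all $q,q'$. Commands are executed correctly with probability at least $\theta$, and a uniformly chosen command yields a uniform action. We assume that

$$\sigma=2\theta P^2-1>0 .$$

#### 4.3.2 Algorithms

We use algorithm **CMFO** of [Basye *et al.*, 1995] unchanged. It issues $T$ independent uniform commands. For each label $i$ and command $b$, it reports as the successor the label most often seen next when $b$ was issued upon seeing $i$.

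#### 4.3.3 Analysis

We show directly that the correct successor has a strict majority. The walk does not need to converge to its stationary distribution.

**Theorem 3** *If $T\ge16n^4d^3/(\sigma^2\epsilon)$, then CMFO reports every transition correctly with probability at least $1-\epsilon$.*

*Proof.* Write $q_t$, $y_t$, and $b_t$ for the state, label, and command at time $t$. Fix $i$ and $b$. Let $X_t=0$ unless $y_t=i$ and $b_t=b$. In that case let $X_t=1$ if $y_{t+1}$ is the true successor $ib$, and $X_t=-1$ otherwise. This transition is reported correctly if $\sum_{t<T}X_t>0$.

Let $h(q)=\mathrm E[X_t\mid q_t=q]$. By the symmetry of $\phi$, the probabilities $\Pr(X_t\ne0\mid q_t=q)=\phi(q)(i)/d$ sum over $q$ to $1/d$. Also, $\Pr(X_t=1\mid q_t=i)\ge\theta P^2/d$. Therefore

$$\sum_q|h(q)|\le\frac1d,\qquad \mu:=\frac1n\sum_qh(q)\ge\frac{\sigma}{nd}.$$

Put $Y_t=X_t-\mu$, so that $|Y_t|\le2$. By Lemma 1, for every starting state and every $H$,

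$$\Bigl|\mathrm E\sum_{t<H}Y_t\Bigr|=\Bigl|\sum_q\bigl(v(q)-H/n\bigr)h(q)\Bigr|\le n .$$

Given $q_{t+2}$, the variables $Y_{t+2},Y_{t+3},\dots$ are independent of $Y_t$, and the same bound applies to their conditional sum. Omitting terms with index $T$ or more, we obtain

$$\mathrm E\Bigl(\sum_tY_t\Bigr)^2=\sum_t\mathrm E\Bigl[Y_t^2+2Y_tY_{t+1}+2Y_t\sum_{u\ge t+2}Y_u\Bigr]\le T(4+8+4n)\le16nT .$$

Markov's inequality now gives $\Pr(\sum_tX_t\le0)\le16nT/(T\mu)^2\le\epsilon/(nd)$. Summing over the $nd$ pairs $(i,b)$ completes the proof. ∎

This implies Theorem 3 of [Basye *et al.*, 1995]. That theorem has a discrepancy parameter $z\ge1$, and its condition on $P$ is equivalent to

$$\sigma_z:=P(2\theta P-1)/z+P-1>0 .$$

This forces $2\theta P>1$, and so $\sigma\ge\sigma_z>0$. The theorem allows a walk length polynomial in $1/\sigma_z$, $n$, $d$, the reciprocal failure probabilities, and the reciprocal of the conductance. Positive conductance implies connectivity, which is all that our bound needs from it.

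## 5 Discussion and Open Problems

CROSS has the simplest analysis, but its strides reach $m^2$. Theorem 1′ shows that LOCALIZE can use a shorter walk. Both rely on the walk being independent of the observations, so neither addresses the questions about adaptive distinguishing sequences raised in [Basye *et al.*, 1995]. We leave two further questions.

- Can a rule with as short a proof as that of CROSS achieve a bound nearly linear in $m$?
- Can landmark environments be learned efficiently when action errors are so biased that no uniform random walk is available?

## 6 Conclusions

An agent on a cycle can identify its state without learning the length of the cycle or estimating the noise. Votes taken at multiples of the period are reliable. In a multiplication table these votes fill a row and a column, and so they determine the value of every constant row. This proves the localization theorem under its original hypotheses and with a smaller bound.

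## References

[Basye *et al.*, 1989] Kenneth Basye, Thomas Dean, and Jeffrey Scott Vitter. Coping with uncertainty in map learning. In *Proceedings of the Eleventh International Joint Conference on Artificial Intelligence*, pages 663–668, 1989.

[Basye *et al.*, 1995] Kenneth Basye, Thomas Dean, and Leslie Pack Kaelbling. Learning dynamics: System identification for perceptually challenged agents. *Artificial Intelligence*, 72:139–171, 1995.

[Dean *et al.*, 1995] Thomas Dean, Dana Angluin, Kenneth Basye, Sean Engelson, Leslie Kaelbling, Evangelos Kokkevis, and Oded Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

[Doyle and Snell, 1984] Peter G. Doyle and J. Laurie Snell. *Random Walks and Electric Networks.* Mathematical Association of America, 1984.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

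[Kaelbling *et al.*, 1992] Leslie Kaelbling, Kenneth Basye, and Thomas Dean. Learning labelled graphs from noisy data. In *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*, 1992.

[Mihail, 1989] Milena Mihail. Conductance and convergence of Markov chains: A combinatorial treatment of expanders. In *Proceedings of the 30th IEEE Symposium on Foundations of Computer Science*, pages 526–531, 1989.

[Rivest and Schapire, 1989] Ronald L. Rivest and Robert E. Schapire. Inference of finite automata using homing sequences. In *Proceedings of the Twenty-First Annual ACM Symposium on Theory of Computing*, pages 411–420, 1989.

[Ron and Rubinfeld, 1997] Dana Ron and Ronitt Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27:69–96, 1997.
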